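# A Direct Convergence Proof for an Inexact Trust-Region Algorithm in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that every accumulation point of an inexact trust-region algorithm for $F(x)=0$ is a stationary point of $\|F\|$. Here $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, the norms are arbitrary, the subproblem tolerances tend to zero, and each iteration starts from a radius bounded away from zero. The proof fixes a vector and examines the last trust region of each iteration that contains it. It needs no descent direction, no Cauchy-type decrease estimate and no lower bound on the accepted radii. Taking the vector to be the Newton step shows that the whole sequence converges q-superlinearly to a zero of $F$ if the Jacobian is nonsingular at an accumulation point. The rate is q-quadratic if, in addition, the Jacobian is Lipschitz near that point and the relative tolerance is of the order of the residual or of the step.

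**Key Words:** nonlinear equations, trust region, arbitrary norms, inexact Newton method, global convergence, rate of convergence.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $\|\cdot\|_a$ and $\|\cdot\|_b$ be any two norms on $\mathbb R^n$. These assumptions hold throughout. A trust-region method for the system

$$F(x)=0 \tag{1.1}$$

reduces $f(x)=\|F(x)\|_a$ by minimizing the local model

$$m_x(s)=\|F(x)+F'(x)s\|_a \tag{1.2}$$

over a ball $\|s\|_b\le\mu$. With polyhedral norms this subproblem is a linear program.

Fletcher (1982)[9] and Yuan (1985)[12] studied trust-region methods for a convex function of a smooth map. El Hallabi and Tapia (1993)[8] and Eisenstat and Walker (1994)[7] treated (1.1) in arbitrary norms. The report [13] extends [8] to inexactly solved subproblems. Its main result, Theorem 5.2 there, says that all accumulation points are stationary when the initial level set is bounded. The proof passes through a theorem on limits of normalized steps, a lower bound on the accepted radii, a stability result for the subproblem, and a local uniform decrease theorem.

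Shorter arguments are known for related algorithms. Those we know follow one of two plans.

The first, found in Fletcher [9] and in Martínez and Santos (1995)[11], separates subsequences according to whether their radii tend to zero. If they do not, one passes to the limit in the subproblem. If they do, one assumes a descent direction at the limit, rescales it to each radius, and shows that steps known to be unsuccessful would have succeeded.

The second plan bounds the predicted decrease from below in terms of the radius and a criticality measure. It deduces that short steps succeed, then controls the radii, and finally reaches a contradiction. Versions of it appear in Burke and Engle (2018)[3], Manns (2024)[10] and Antil (2026)[1]. Unlike [13], these three works do not reset the radius.

Our proof does not need to decide how the radii behave. We fix a small vector $v$ and look, in each iteration, at the last trial for which $v$ is feasible. If that trial is accepted, the model decrease at $v$ is controlled by the actual decrease of $f$. If it is rejected, its step has length $O(\|v\|_b)$, and the model decrease at $v$ is controlled by the linearization error at that scale. Letting first $k\to\infty$ and then $v\to0$ proves the theorem.

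The closest earlier argument is the first plan above, where a fixed comparison vector handles the case of radii bounded away from zero. Extracting information from a rejected trial is familiar from the analysis of the rule of Armijo (1966)[2], and it is also done in [11] and [13]. Drusvyatskiy, Ioffe and Lewis (2016)[6] derive stationarity from a bound on the model error, by means of Ekeland's principle. What we add is to let $v$ select the trial, which removes the analysis of vanishing radii.

Section 2 proves the standard optimality conditions, and Section 3 states the algorithm. Section 4 contains the one lemma we need. Global convergence is proved in Section 5, without any boundedness assumption. Sections 6 and 7 obtain the remaining convergence theorems of [13] from the same lemma, and Section 8 concludes. No proof depends on a cited result.

## 2. Optimality Conditions

For $r\ge0$, define the model error

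$$E(x,r)=\max_{\|s\|_b\le r}\,|f(x+s)-m_x(s)|.$$

For fixed $r$, the function $E(\cdot,r)$ is continuous, being the maximum of a jointly continuous function over a fixed compact set. The triangle inequality and the mean value inequality give

$$E(x,r)\le r\max_{\|s\|_b\le r}\|F'(x+s)-F'(x)\|, \tag{2.1}$$

where the operator norm is taken from $\|\cdot\|_b$ to $\|\cdot\|_a$. Hence, for every $x$,

$$E(y,r)/r\to0\qquad\text{as } y\to x,\ r\downarrow0. \tag{2.2}$$

Since $m_x$ is convex and $m_x(0)=f(x)$, we also have

$$m_x(td)-f(x)\le t\,[m_x(d)-f(x)],\qquad 0\le t\le1. \tag{2.3}$$

As in [13], a point $x$ is *stationary* if zero belongs to the generalized gradient of $f$ at $x$ in the sense of Clarke (1983)[4]. This means that

$$f^\circ(x;d):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}\ge0\qquad\text{for all } d.$$

The following characterization is standard; compare [3] and [8].

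**PROPOSITION 2.1.** *The following are equivalent:*

*(i) $f(x)-m_x(v)\le o(\|v\|_b)$ as $v\to0$;*

*(ii) $f(x)\le m_x(d)$ for all $d$;*

*(iii) $x$ is stationary.*

*Proof.* If (i) holds, then (2.3) gives $f(x)-m_x(d)\le[f(x)-m_x(td)]/t\le o(1)$ as $t\downarrow0$, which is (ii). The converse is trivial.

If (ii) holds, then $f(x+td)-f(x)\ge-E(x,t\|d\|_b)=o(t)$, which gives (iii). Finally, by (2.3),

$$f(y+td)-f(y)\le t\,[m_y(d)-f(y)]+E(y,t\|d\|_b).$$

By (2.2) it follows that $f^\circ(x;d)\le m_x(d)-f(x)$, so (iii) implies (ii). ∎

## 3. The Inexact Trust-Region Algorithm

Fix constants $c_1,\theta\in(0,1)$, $0<c_4<c_5<1$ and $\delta_{\min},\delta_0,\beta_0>0$, and a starting point $x_0$. Write $m_k=m_{x_k}$. Iteration $k$ proceeds as follows.

**STEP 1.** If $x_k$ is stationary, stop. Otherwise put $\mu=\delta_k$ and $\eta=\beta_k$.

**STEP 2.** Find $s$ with $\|s\|_b\le\mu$ and $m_k(s)<f(x_k)$ such that

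$$m_k(s)\le m_k(v)+\eta\min\{\|s\|_b,\,f(x_k)\}\qquad\text{whenever }\|v\|_b\le\mu. \tag{3.1}$$

**STEP 3.** If

$$f(x_k)-f(x_k+s)\ge c_1\,[f(x_k)-m_k(s)], \tag{3.2}$$

*accept* $s$: put $s_k=s$ and $x_{k+1}=x_k+s_k$, and go to STEP 4. Otherwise *reject* $s$: replace $\mu$ by a number in $[c_4\|s\|_b,\,c_5\|s\|_b]$, replace $\eta$ by a number in $[0,\theta\eta]$, and return to STEP 2.

**STEP 4.** Choose any $\delta_{k+1}\ge\delta_{\min}$ and any $\beta_{k+1}\in[0,\theta\beta_k]$.

In [13], the radius $\delta_{k+1}$ is chosen by a second ratio test, with constants $c_2$ and $c_3$, and is then raised to $\delta_{\min}$ if necessary. That rule is a special case of STEP 4, so our results cover every run of the algorithm of [13].

At a nonstationary point, Proposition 2.1 and (2.3) show that an exact minimizer of $m_k$ on the ball meets the requirements of STEP 2. At a stationary point no step decreases the model, which is why STEP 1 stops there.

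We call each triple $(s,\mu,\eta)$ produced in STEP 2 a *trial*. Every trial step is nonzero. Therefore the trials of iteration $k$, numbered $j=0,1,\dots$, satisfy

$$0<\mu\le c_5^{\,j}\delta_k,\qquad 0\le\eta\le\theta^j\beta_k. \tag{3.3}$$

The values $f(x_k)$ decrease, and in an infinite run $\beta_k\to0$.

## 4. A Property of the Last Feasible Trial

Suppose that the algorithm does not stop at $x_k$, and let $0<\|v\|_b\le\delta_k$. The first trial of iteration $k$ has $\mu\ge\|v\|_b$, and by (3.3) only finitely many trials do. So there is a last one, even if the iteration never ends.

**LEMMA 4.1.** *Let $(s,\mu,\eta)$ be the last trial of iteration $k$ with $\mu\ge\|v\|_b$, and put $r=\|v\|_b/c_4$. If this trial is accepted, then*

$$m_k(s_k)\le m_k(v)+\beta_kf(x_k). \tag{4.1}$$

*If it is rejected, then*

$$f(x_k)-m_k(v)\le\frac{E(x_k,r)}{1-c_1}+\eta r. \tag{4.2}$$

*Proof.* Inequality (4.1) follows from (3.1) and $\eta\le\beta_k$.

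If the trial is rejected, the next radius is at least $c_4\|s\|_b$ and is less than $\|v\|_b$. Hence $\|s\|_b<r$. The failure of (3.2) then gives

$$(1-c_1)[f(x_k)-m_k(s)]<f(x_k+s)-m_k(s)\le E(x_k,r).$$

By (3.1) we have $m_k(s)\le m_k(v)+\eta r$, and (4.2) follows. ∎

## 5. Global Convergence of the Algorithm

We first check that the algorithm is well defined.

**PROPOSITION 5.1.** *If $x_k$ is not stationary, then iteration $k$ accepts a step after finitely many trials.*

*Proof.* Suppose that all trials are rejected, so that (4.2) holds for every small $v\ne0$. Each radius is positive, so the index $j$ of the trial selected by $v$ tends to infinity as $v\to0$. By (3.3), its tolerance $\eta$ tends to zero. The right side of (4.2) is therefore $o(\|v\|_b)$, and $x_k$ is stationary by Proposition 2.1. ∎

Thus the algorithm either stops at a stationary point or generates an infinite sequence. From now on, $\{x_k\}$ denotes such an infinite sequence. The main theorem follows.

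**THEOREM 5.1.** *Let $F$ be continuously differentiable, and let the two norms and the starting point be arbitrary. Then every accumulation point $x_*$ of $\{x_k\}$ is a stationary point of $f$.*

*Proof.* Fix $v$ with $0<\|v\|_b\le\delta_{\min}$, and put $r=\|v\|_b/c_4$. For every $k\ge1$,

$$f(x_k)-m_k(v)\le\frac{E(x_k,r)}{1-c_1}+\frac{f(x_k)-f(x_{k+1})}{c_1}+\beta_k\,[f(x_0)+r]. \tag{5.1}$$

Indeed, all terms on the right are nonnegative, so (5.1) follows from (4.1) and (3.2) in the accepted case, and from (4.2) in the rejected case.

The last two terms tend to zero, because $\{f(x_k)\}$ is decreasing and nonnegative and $\beta_k\to0$. Passing to the limit along a subsequence converging to $x_*$, we obtain

$$f(x_*)-m_{x_*}(v)\le\frac{E(x_*,\|v\|_b/c_4)}{1-c_1}. \tag{5.2}$$

The right side is $o(\|v\|_b)$ as $v\to0$. By Proposition 2.1, $x_*$ is stationary. ∎

**REMARK 5.1.** Theorem 5.2 of [13] also assumes that $\{x:f(x)\le f(x_0)\}$ is bounded. That assumption guarantees that accumulation points exist, but it is not needed for their stationarity.

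## 6. Convergence to a Zero of $F$

We now apply Lemma 4.1 with $v$ equal to the Newton step. The passage from (6.2) to (6.3) below is the usual inexact Newton estimate of Dembo, Eisenstat and Steihaug (1982)[5].

**THEOREM 6.1.** *Either the linear system*

$$F(x_*)+F'(x_*)s=0 \tag{6.1}$$

*is inconsistent at every accumulation point $x_*$ of $\{x_k\}$, or $F$ vanishes at every accumulation point. If $F'(x_*)$ is nonsingular at some accumulation point $x_*$, then $F(x_*)=0$ and $x_k\to x_*$.*

*Proof.* Suppose that (6.1) has a solution $s$ at some accumulation point $x_*$. Theorem 5.1 and Proposition 2.1 give $f(x_*)\le m_{x_*}(s)=0$. The decreasing sequence $\{f(x_k)\}$ then tends to zero, so $F$ vanishes at every accumulation point.

Now let $F'(x_*)$ be nonsingular, so that $F(x_*)=0$. Choose $K,L>0$ such that, for all $x$ near $x_*$ and all $w$,

$$\|F'(x)^{-1}w\|_b\le K\|w\|_a,\qquad f(x)\le L\|x-x_*\|_b.$$

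Put $e_k=\|x_k-x_*\|_b$, and consider any large $k$ for which $e_k$ is small. The Newton step $v=-F'(x_k)^{-1}F(x_k)$ satisfies

$$m_k(v)=0,\qquad 0<\|v\|_b\le Kf(x_k)\le KLe_k\le\delta_{\min}.$$

So Lemma 4.1 applies, with $r\le KLe_k/c_4$. If (4.2) held, division by $r$ would give

$$\frac{c_4}{K}\le\frac{f(x_k)}{r}\le\frac{E(x_k,r)}{(1-c_1)\,r}+\beta_k.$$

By (2.2), this is false for $e_k$ small and $k$ large. Hence (4.1) holds, that is,

$$\|F(x_k)+F'(x_k)s_k\|_a\le\beta_kf(x_k). \tag{6.2}$$

Next, write

$$F'(x_k)(x_{k+1}-x_*)=[F(x_k)+F'(x_k)s_k]-[F(x_k)+F'(x_k)(x_*-x_k)].$$

The second bracket has norm $m_k(x_*-x_k)$, which is at most $E(x_k,e_k)$ because $f(x_*)=0$. Therefore

$$e_{k+1}\le K\,[L\beta_ke_k+E(x_k,e_k)]. \tag{6.3}$$

By (2.2), there are thus $\rho>0$ and $k_0$ such that, whenever $k\ge k_0$ and $e_k\le\rho$, inequalities (6.2) and (6.3) hold and $e_{k+1}\le e_k/2$. Some $k\ge k_0$ satisfies $e_k\le\rho$, since $x_*$ is an accumulation point. By induction all later indices do too. Hence $e_k\to0$, and (6.2) and (6.3) hold for all large $k$. ∎

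**REMARK 6.1.** In Theorem 6.1 of [13], the first alternative is worded for all stationary points of $f$, although the proof concerns accumulation points. The latter reading is necessary. To see this, let $n=1$ with both norms equal to $|\cdot|$, and let $F$ equal $1+x^2$ on $[-2,2]$ and have a zero elsewhere. Take $\delta_k=1$ for all $k$, rational trial radii, exact steps, and an irrational $x_0\in(0,1)$. The iterates remain irrational and stay in $(-1,1)$, so by Theorem 5.1 they converge to $0$, where $F=1$. Yet the zero of $F$ is a stationary point at which (6.1) is consistent.

## 7. Convergence Rate of the Algorithm

Both rate theorems can be read off from (6.2) and (6.3). The first does not need the Lipschitz condition assumed for it in [13].

**THEOREM 7.1.** *If $\{x_k\}$ has an accumulation point $x_*$ with $F'(x_*)$ nonsingular, then $x_k\to x_*$ q-superlinearly.*

*Proof.* By (6.3) and (2.2), $e_{k+1}/e_k\le KL\beta_k+KE(x_k,e_k)/e_k\to0$. ∎

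**THEOREM 7.2.** *Assume in addition that $F'$ is Lipschitz near $x_*$.*

*(i) If $\beta_k=O(\|F(x_k)\|_a)$ or $\beta_k=O(\|s_k\|_b)$, then the convergence is q-quadratic.*

*(ii) If $\beta_k=0$ for all large $k$, then $s_k$ is the Newton step for all large $k$, and the convergence is q-quadratic.*

*Proof.* By (2.1), $E(x_k,e_k)=O(e_k^2)$. For large $k$ we have $f(x_k)\le Le_k$ and $\|s_k\|_b\le e_k+e_{k+1}\le2e_k$. Each of the hypotheses therefore gives $\beta_k=O(e_k)$, and (6.3) yields $e_{k+1}=O(e_k^2)$. When $\beta_k=0$, inequality (6.2) is the Newton equation. ∎

## 8. Summary and Concluding Remarks

The convergence theorems of [13] follow from three uses of Lemma 4.1. Letting $v\to0$ within one iteration shows that the iteration ends. Holding $v$ fixed while $k\to\infty$ shows that accumulation points are stationary. Taking $v$ to be the Newton step gives convergence of the whole sequence, and its rate, when the Jacobian is nonsingular at an accumulation point.

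The argument relies on the safeguard $\delta_{k+1}\ge\delta_{\min}$, which is part of the algorithm of [13] and makes a fixed small vector feasible at the start of every iteration. We make no claim about algorithms without this safeguard.
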